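\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newproof{pf}{\textbf{Proof}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\begin{frontmatter}

\title{Sparse recovery using coherence at every sparsity level}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The classical recovery theorems for a frame of coherence $\mu$ require the sparsity $s$ to satisfy $\mu<1/(2s-1)$. We prove a list recovery theorem with no restriction on $\mu$ and $s$. Given a frame of $N$ vectors and a signal, and with $\alpha=\max\{1,\mu s\}$, we compute a list of $N^{O(\alpha^2\log N)}$ sets of size at most $3s$. It contains the support of every $s$-sparse representation, and it locates every noisy or compressible one with an absolute error constant. No assumption is made on conditioning. The size of the list is optimal, up to the constant in the exponent, both for bounded $\alpha$ and for $\alpha$ a small power of $N$. We deduce that the sparsest representation, the spark, and an $s$-term approximation within a factor $1+\delta$ of the best can be computed in quasi-polynomial time whenever $\mu s$ is polylogarithmic in $N$.
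\end{abstract}

\end{frontmatter}

\section{Introduction}

Compressed sensing \cite{CRT,Donoho} reconstructs a vector with few nonzero entries from a small number of linear measurements. For an arbitrary dictionary this problem is NP-hard \cite{Natarajan}, and there is evidence that exhaustive search over the supports cannot be improved much \cite{GV}. The oldest hypothesis that makes it tractable, and the easiest to verify, is small coherence. In this paper we study what coherence still gives when the sparsity is too large for the classical theorems.

Let $\mathcal F=\{f_1,\ldots,f_N\}$, $N\ge2$, be a frame for $\R^n$, with $w_i=\|f_i\|\neq0$. Its synthesis operator and its coherence are
$$Tc=\sum_{i=1}^Nc_if_i,\qquad \mu=\max_{i\ne j}\frac{|\langle f_i,f_j\rangle|}{w_iw_j}.$$
Following \cite{GEG}, we use the norms $\|c\|_{p,w}=(\sum_i|c_i|^pw_i^p)^{1/p}$. We write $\|c\|_0$ for the size of the support of $c$, and we call $c$ $s$-sparse if $\|c\|_0\le s$. For a set of indices $K$, the vector $c_K$ agrees with $c$ on $K$ and vanishes on the complement $K^c$, and $\R^K$ is the space of vectors supported in $K$. For $1\le s\le N$ we put
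$$\alpha=\max\{1,\mu s\},\qquad e_0(c)=\min_{\|d\|_0\le s}\frac{\|c-d\|_{1,w}}{\sqrt s},\qquad \sigma_s(y)=\min_{\|d\|_0\le s}\|y-Td\|.$$

Suppose that $\mu<1/(2s-1)$. Then an $s$-sparse representation is unique, and both $\ell_1$-minimization and Orthogonal Matching Pursuit find it \cite{DE,GN,Tropp}. Cai, Wang and Xu \cite{Cai} showed that this condition is sharp and that it gives stability. G\u avru\c ta, Zamani Eskandani and G\u avru\c ta \cite{GEG} obtained, for weighted $\ell_1$-minimization at noise level $\varepsilon$, an estimate of the form
\begin{equation}\label{classical}
\|c^*-c\|_{2,w}\le\frac{C}{1-\mu(2s-1)}\,\big(\varepsilon+e_0(c)\big).
\end{equation}

For larger $s$, much less is known about arbitrary signals. Dragotti and Lu \cite{DL} gave an algorithm for the union of the Fourier and canonical bases when $\mu s<\sqrt2$. Abo Khamis, Gilbert, Ngo and Rudra \cite{AGNR} proposed to list all sparse representations, as in the list decoding of codes. They bounded the size of lists whose members overlap little, and left the design of algorithms open. \c Civril \cite{Civril} asked how much coherence makes sparse approximation intractable. Under the Unique Games Conjecture, he showed that $\sigma_s(y)$ cannot be approximated within a constant factor in polynomial time at coherence $s^{-1+\theta}$, for any fixed $\theta>0$.

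We show that for all $\mu$, $s$ and $y$ one can compute a family of $N^{O(\alpha^2\log N)}$ sets, each of size at most $3s$, such that every $c\in\R^N$ satisfies
$$\|c_{K^c}\|_{2,w}\le150\,\big(\|y-Tc\|+e_0(c)\big)$$
for some member $K$ (Theorem \ref{list}). From this we derive an approximation scheme for $\sigma_s(y)$ which uses at most $s$ terms (Theorem \ref{scheme}). We then show that the size of the family cannot be reduced in general (Theorem \ref{lower}).

There are two obstacles. When $\mu s>1$, a set of $s$ frame vectors may be dependent or arbitrarily ill-conditioned. Moreover, the coefficients may have $s$ different orders of magnitude. The sampling method of Maurey and Carl \cite{Pisier,Carl} gives an error proportional to $\|c\|_{1,w}$, so by itself it sees only the largest coefficients. We combine it with the fact that $s$ frame vectors have only $O(\alpha^2)$ ill-conditioned directions, and we control these directions by one determinant across all scales. The use of a determinant to count mistakes comes from online learning \cite{CCG}, as does the idea of describing an object by the mistakes made in learning it \cite{FW}.

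All algorithms below are deterministic. Running times refer to rational data, and omit a factor polynomial in the length of the input. The statements on the number of sets hold for arbitrary real data. The constants in $O(\cdot)$ are absolute.

\section{Preliminary results}

In the proofs of the upper bounds we use the following normalization, which keeps rational data rational. We replace $\alpha$ by $\lceil\alpha\rceil$ and $\mu$ by its upper bound $\lceil\alpha\rceil/s$. Thus $\alpha=\mu s$ is a positive integer and $1/N\le\mu\le1$. We divide $f_i$, and multiply $c_i$, by a rational number between $w_i$ and $(1+\frac1{100N})w_i$. With $M=T^{\top}T-I$ we then have
\begin{equation}\label{normal}
\|f_i\|\le1,\qquad |M_{ij}|\le\mu\quad\text{for all }i,j.
\end{equation}
The unweighted norm $\|\cdot\|_p$ of the new coefficients lies between the original $\|c\|_{p,w}$ and $1.01\|c\|_{p,w}$. We put $L=\lceil\ln N\rceil$ and denote the coordinate vectors of $\R^N$ by $\mathbf 1_i$.

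\begin{lem}\label{split}
For every set of indices $K$ one can compute in polynomial time a subspace $Y\subset\R^K$ such that
\begin{enumerate}[$(i)$]
\item the codimension of $Y$ in $\R^K$ is at most $4\mu^2|K|^2$;
\item $\|Tv\|^2\ge\frac12\|v\|_2^2$ for $v\in Y$;
\item the orthogonal projection $P'$ onto $TY$ satisfies $\|P'f_j\|^2\le2\mu^2|K|$ for $j\notin K$.
\end{enumerate}
\end{lem}
\begin{pf}
Diagonalize the quadratic form $\|Tv\|^2-\frac12\|v\|_2^2$ on $\R^K$ by congruence. Let $Y$ be spanned by the basis vectors on which the form is nonnegative. This gives $(ii)$. By the law of inertia, the codimension of $Y$ is the number of eigenvalues of $(M_{ij})_{i,j\in K}$ below $-1/2$. The sum of the squares of all the eigenvalues is at most $\mu^2|K|^2$, which gives $(i)$. Finally, for $v\in Y$ and $j\notin K$,
$$|\langle Tv,f_j\rangle|\le\mu\|v\|_1\le\mu\sqrt{2|K|}\,\|Tv\|,$$
which gives $(iii)$.
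\end{pf}

An \emph{$(m,k)$-sample} is a vector $\frac mk(X_1+\cdots+X_k)$ in which every $X_t$ is $0$ or $\pm\mathbf 1_i$ for some $i$. There are at most $(2N+1)^k$ of them. The next lemma is Maurey's argument \cite{Pisier}.

\begin{lem}\label{sample}
Let $\|x\|_1\le m$, let $k\ge1$, and let $v_i$, $i\in\supp x$, be vectors of norm at most $\gamma$. There is an $(m,k)$-sample $\hat x$, using only indices from $\supp x$, such that
$$\|M(x-\hat x)\|_\infty\le3\mu m\sqrt{L/k},\qquad\Big\|\sum_i(x_i-\hat x_i)v_i\Big\|\le\frac{2\gamma m}{\sqrt k}.$$
\end{lem}
\begin{pf}
Take the $X_t$ independent, equal to $\operatorname{sign}(x_i)\mathbf 1_i$ with probability $|x_i|/m$ and to $0$ with the remaining probability. Then $\E\hat x=x$. By Hoeffding's inequality, the first estimate fails with probability at most $2Ne^{-9L/2}<1/2$. The expected square of the left side of the second is at most $\gamma^2m^2/k$, so it fails with probability at most $1/4$.
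\end{pf}

We also need the perceptron argument \cite{Novikoff}.

\begin{lem}\label{perceptron}
Let $u_j$ be vectors of norm at most $1$ and let $d$ be any vector. There is a sum $\hat d$ of at most $400\|d\|^2$ terms $\pm u_j/20$ such that $|\langle u_j,d-\hat d\rangle|\le1/20$ for all $j$.
\end{lem}
\begin{pf}
Start with $\hat d=0$. If the inequality fails for some $j$, add $\pm u_j/20$ to $\hat d$, with the sign of $\langle u_j,d-\hat d\rangle$. This decreases $\|d-\hat d\|^2$ by more than $1/400$.
\end{pf}

The last lemma is an instance of pipage rounding \cite{AS}.

\begin{lem}\label{round}
Let $X=(X_1,\ldots,X_N)$ be a random vector whose coordinates have given finitely supported laws, with $\sum_j\mathbb P(X_j\ne0)\le s$. One can compute in polynomial time an $s$-sparse $c^*$ such that
$$\|y-Tc^*\|^2\le(1+\mu)\Big(\|y-T\,\E X\|^2+\sum_j\Var X_j\Big).$$
\end{lem}
\begin{pf}
Put $p_j=\mathbb P(X_j\ne0)$ and $t_j=\E(X_j\mid X_j\ne0)$, with $t_j=0$ if $p_j=0$. Then $\E X_j=p_jt_j$ and $\Var X_j\ge t_j^2p_j(1-p_j)$. So the right side is at least
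$$\Phi(p)=\Big\|y-\sum_jp_jt_jf_j\Big\|^2+(1+\mu)\sum_jt_j^2p_j(1-p_j).$$
Keep $t$ fixed. By (\ref{normal}), $\|t_if_i-t_jf_j\|^2\le(1+\mu)(t_i^2+t_j^2)$ for $i\neq j$. Hence $\Phi$ is concave in each direction $\mathbf 1_i-\mathbf 1_j$. It is also concave in each direction $\mathbf 1_i$.

While two coordinates of $p$ are fractional, we can therefore make one of them integral, keeping $p\in[0,1]^N$ and $\sum_jp_j$ unchanged, without increasing $\Phi$. A last fractional coordinate can be moved to $0$ or $1$ without increasing $\Phi$, and $\sum_jp_j\le s$ still holds because $s$ is an integer. At the end take $c^*_j=p_jt_j$.
\end{pf}

\section{Main results}

The following proposition contains the main argument. We assume (\ref{normal}). Since the proposition will be applied with $3s$ in place of $s$, we allow here any integer $s$ with $1/\mu\le s\le3N$, and put $\alpha=\mu s$.

\begin{prop}\label{core}
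Given $y$, one can compute in time $N^{O(\alpha^2\log N)}$ a family $\mathcal K$ of $N^{O(\alpha^2\log N)}$ sets of size at most $s$ with the following property. Let $b\in\R^N$, $r=y-Tb$ and $\xi=b+T^{\top}r$. Suppose that $\tau\ge0$, $|S|\le s$ and
\begin{equation}\label{hyp}
\|r\|\le\tau\sqrt s,\qquad\|\xi_{S^c}\|_\infty\le\tau,\qquad\|b-\xi_S\|_1\le\tau s.
\end{equation}
Then some $K\in\mathcal K$ satisfies $K\subset S$ and $\|\xi_{K^c}\|_\infty\le20\tau$.
\end{prop}
\begin{pf}
We describe a polynomial time procedure which reads a word of advice and outputs a set. We then show that, for all $b,S,\tau$ as above, a suitable set is produced by some word of length $O(\alpha^2L)$ over an alphabet of $O(N)$ letters. The family $\mathcal K$ is obtained by trying all such words, discarding malformed words and outputs with more than $s$ elements.

\medskip\noindent\emph{Step 1: the procedure.}
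It maintains a partition of the indices into three sets, $K$ (kept), $R$ (rejected) and $U$ (undecided). Initially all indices are undecided. Let $\beta=1/(8\mu^2s)=s/(8\alpha^2)$. For the current partition, let $P$ be the orthogonal projection onto the span of $y$ and $\{f_i:i\in K\}$. For $j\notin K$ put
$$p_j=Pf_j,\qquad A=I+\beta\sum_{l\in R}p_lp_l^{\top},$$
$$u_j=\sqrt\beta\,A^{-1/2}p_j,\qquad v_j=\frac{u_j}{\beta}+\sum_{l\in R}M_{lj}u_l.$$
Since $\sum_{l\in R}u_lu_l^{\top}=I-A^{-1}$ has norm at most $1$, we have
\begin{equation}\label{bessel}
\Big\|\sum_{l\in R}t_lu_l\Big\|\le\|t\|_2\qquad(t\in\R^R).
\end{equation}

The advice consists of a set $R^*$ and a sequence of messages. A message specifies an integer $m\le2s$, an $(m,k)$-sample $\hat x$ with indices outside $K$, and a sum $\hat d$ of terms $\pm u_j/20$ with $j\in U$. The last two are given as lists of signed indices. The procedure repeats the following moves, updating $P,A,u_j,v_j$ after each one.
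\begin{enumerate}[(a)]
\item If some $j\in U$ has $\|u_j\|>1$, take the least such $j$. Move it to $R$ if $j\in R^*$, and to $K$ otherwise.
\item If there is no such $j$, read the next message, compute
$$z_j=\Big\langle u_j,\sum_i\hat x_iv_i+\hat d\Big\rangle-(M\hat x)_j\qquad(j\in U),$$
and move to $K$ all $j\in U$ with $|z_j|>1/4$. If no message is left, output $K$ and stop.
\end{enumerate}
The vectors $u_j$ enter only through the numbers $\langle u_i,u_j\rangle=\beta\langle A^{-1}p_i,p_j\rangle$. So for rational data the procedure runs in exact rational arithmetic, in polynomial time.

Now fix $b,S,\tau$. We construct a run in which $K\subset S$ and $R\cap S=\emptyset$ at all times. In a move (a), we keep $j$ if $j\in S$ and reject it otherwise. The messages are chosen in Step 4. If $R^*$ is the final set $R$ of this run, the procedure reproduces the run.

\medskip\noindent\emph{Step 2: there are few rejections.}
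We have $\det A=\det(I+\beta G)$, where $G=(\langle Pf_l,f_{l'}\rangle)_{l,l'\in R}$. Enlarging $K$ increases $P$, and hence $G$, in the positive semidefinite order. So it does not decrease $\det A$. Rejecting $j$ multiplies $\det A$ by $1+\|u_j\|^2>2$. Therefore $\det A\ge2^{|R|}$ at all times.

Apply Lemma \ref{split} to $K$, which has at most $s$ elements. Write $G=G'+G''$, where $G'$ and $G''$ are the Gram matrices of the vectors $P'f_l$ and $(P-P')f_l$, $l\in R$. Then $\beta\tr G'\le|R|/4$. The matrix $G''$ has rank at most $4\alpha^2+1\le5\alpha^2$ and norm at most $N$. As $1+\beta N\le N^2$, we obtain
$$2^{|R|}\le\det(I+\beta G'')\,e^{\beta\tr G'}\le N^{10\alpha^2}e^{|R|/4}.$$
Hence
\begin{equation}\label{few}
|R|\le25\alpha^2L.
\end{equation}

\medskip\noindent\emph{Step 3: an identity for the undecided coordinates.}
Suppose that no move (a) is possible. Then $\|u_j\|\le1$ for $j\in U$, and by (\ref{bessel}) also for $j\in R$. Put $x=b_{K^c}$ and
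$$g=y-Tb_K=Tx+r.$$
The first expression shows that $Pg=g$. The second then gives
$$\langle g,p_j\rangle=\langle g,f_j\rangle=\xi_j+(Mx)_j\qquad(j\notin K).$$
Consequently
$$Ag=\sum_ix_ip_i+Pr+\beta\sum_{l\in R}\big(\xi_l+(Mx)_l\big)p_l.$$
Applying $\beta^{-1/2}A^{-1/2}$, we get
$$\beta^{-1/2}A^{1/2}g=\sum_ix_iv_i+v_0,\qquad v_0:=\beta^{-1/2}A^{-1/2}Pr+\sum_{l\in R}\xi_lu_l.$$
The inner product of the left side with $u_j$ is $\langle g,p_j\rangle$. Thus
\begin{equation}\label{identity}
\xi_j=\Big\langle u_j,\sum_ix_iv_i+v_0\Big\rangle-(Mx)_j\qquad(j\in U).
\end{equation}
By (\ref{hyp}), (\ref{bessel}) and (\ref{few}), we have, for $i\notin K$,
\begin{equation}\label{vbounds}
\begin{aligned}
\|v_i\|&\le\frac1\beta+\mu\sqrt{|R|}\le\gamma:=\frac{13\alpha^2\sqrt L}{s},\\
\|v_0\|&\le\tau\sqrt{s/\beta}+\tau\sqrt{|R|}\le8\alpha\sqrt L\,\tau.
\end{aligned}
\end{equation}

\medskip\noindent\emph{Step 4: the choice of a message.}
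In the situation of Step 3, let $a=\|\xi_{K^c}\|_\infty$. If $a\le20\tau$, we give no further message, and the output $K$ is as required. Otherwise the maximum $a$ is attained in $S\setminus K\subset U$. Put
$$\rho=\frac\tau a<\frac1{20},\qquad m=\Big\lceil\frac{\|\xi_{S\setminus K}\|_1+\tau s}{a}\Big\rceil,\qquad k=\lceil3600\mu^2m^2L+\gamma m\rceil.$$
Then $1\le m\le2s$, and $\|x/a\|_1\le m$ by (\ref{hyp}). Lemma \ref{sample}, applied to $x/a$, gives an $(m,k)$-sample $\hat x$ with $\|M(x/a-\hat x)\|_\infty\le1/20$ for which the vector
$$d=\sum_i(x_i/a-\hat x_i)v_i+v_0/a$$
satisfies
\begin{equation}\label{dbound}
\|d\|^2\le\frac{8\gamma^2m^2}{k}+128\alpha^2L\rho^2\le8\gamma m+128\alpha^2L\rho^2.
\end{equation}
Take $\hat d$ from Lemma \ref{perceptron}, applied to $d$ and the $u_j$, $j\in U$. The message is $(m,\hat x,\hat d)$.

By (\ref{identity}), $|z_j-\xi_j/a|\le1/10$ for all $j\in U$. If $j\notin S$, then $|z_j|\le3/20$, so $j$ is not kept. If $|\xi_j|\ge a/2$, then $|z_j|\ge2/5$, so $j$ is kept. Thus the inclusion $K\subset S$ is preserved, and $\|\xi_{K^c}\|_\infty$ drops below $a/2$. Every move of this run decreases $U$, so the run ends.

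\medskip\noindent\emph{Step 5: the length of the advice.}
In this step all sums are over the messages. The value of $a$ is at least halved from one message to the next. Hence $\sum\rho\le1/10$. For the same reason, an index $i\in S$ contributes at most $2$ to $\sum\|\xi_{S\setminus K}\|_1/a$, since $|\xi_i|\le a$ as long as $i\notin K$. The quotient in the definition of $m$ is at least $1$, so rounding up at most doubles it. We conclude that
\begin{equation}\label{amortized}
\sum m\le2(2s+s/10)\le5s,\qquad\sum m^2\le10s^2.
\end{equation}

Apply (\ref{identity}) to an index with $|\xi_j|=a$. By (\ref{vbounds}) and $\mu\le\gamma$, we get
$$1\le2\gamma m+8\alpha\sqrt L\,\rho.$$
Summing, we see that there are $O(\gamma s+\alpha\sqrt L)=O(\alpha^2\sqrt L)$ messages. By (\ref{dbound}), one message has length
$$O(1+k+\|d\|^2)=O\big(1+\mu^2m^2L+\gamma m+\alpha^2L\rho^2\big).$$
By (\ref{amortized}), these lengths add up to $O(\alpha^2L)$. By (\ref{few}), the set $R^*$ also takes $O(\alpha^2L)$ letters.
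\end{pf}

We return to an arbitrary frame, with $\alpha=\max\{1,\mu s\}$.

\begin{thm}\label{list}
Given $\mathcal F$, $y$ and $s$, one can compute in time $N^{O(\alpha^2\log N)}$ a family $\mathcal K$ of $N^{O(\alpha^2\log N)}$ sets of size at most $3s$ such that
\begin{enumerate}[$(i)$]
\item if $y=Tc$ and $\|c\|_0\le s$, then $\supp c\in\mathcal K$;
\item for every $c\in\R^N$ there is $K\in\mathcal K$ with
$$\|c_{K^c}\|_{2,w}\le150\,\big(\|y-Tc\|+e_0(c)\big).$$
\end{enumerate}
\end{thm}
\begin{pf}
Normalize as in Section 2 and take the family of Proposition \ref{core}, with $3s$ in place of $s$. For $(i)$, use $b=\xi=c$, $S=\supp c$ and $\tau=0$.

For $(ii)$, let $S_0$ be a set of $s$ indices on which $|c_j|$ is largest, and put
$$\eta=\|y-Tc\|,\qquad\lambda=\frac{\eta}{\sqrt s}+\frac{\|c_{S_0^c}\|_1}{s}.$$
If $\lambda=0$, we are in case $(i)$. Otherwise we absorb part of the noise into the coefficients by means of the elastic net penalty \cite{ZH}. Let $u$ minimize
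$$\tfrac12\|y-Tc-Tu\|^2+\tfrac12\|u\|_2^2+\lambda\|u\|_1,$$
and put $b=c+u$ and $r=y-Tb$. Comparison with $u=0$ gives
$$\|r\|\le\eta,\qquad\|u\|_2\le\eta\le\lambda\sqrt s,\qquad\|u\|_1\le\frac{\eta^2}{2\lambda}\le\frac{\lambda s}{2}.$$
The optimality condition gives $T^{\top}r=u+h$ with $\|h\|_\infty\le\lambda$. Hence $\xi=c+2u+h$. Let
$$S=S_0\cup\{j\notin S_0:|c_j|>\lambda\}\cup\{j:|u_j|>\lambda\}.$$
Each of the three sets has at most $s$ elements. We have $\|\xi_{S^c}\|_\infty\le4\lambda$ and
$$\|b-\xi_S\|_1=\|c_{S^c}+u_{S^c}-u_S-h_S\|_1\le\lambda s+\frac{\lambda s}2+3\lambda s.$$
So (\ref{hyp}) holds with $\tau=4\lambda$ and $3s$ in place of $s$.

We obtain $K\in\mathcal K$ with $K\subset S$ and $\|\xi_{K^c}\|_\infty\le80\lambda$. For $j\in S\setminus K$ this gives $|c_j|\le81\lambda+2|u_j|$. Also $\|c_{S^c}\|_2^2\le\lambda\|c_{S^c}\|_1\le\lambda^2s$. Therefore
\begin{equation}\label{unweighted}
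\|c_{K^c}\|_2\le(81\sqrt3+2+1)\lambda\sqrt s\le144\Big(\eta+\frac{\|c_{S_0^c}\|_1}{\sqrt s}\Big).
\end{equation}
Returning to the weighted norms costs a factor of at most $1.01$.
\end{pf}

Recall that the spark of $\mathcal F$ is the least size of a linearly dependent subfamily.

\begin{cor}\label{exact}
The $s$-sparse solutions of $Tc=y$ have at most $N^{O(\alpha^2\log N)}$ different supports. In time $N^{O(\alpha^2\log N)}$ one can decide whether such a solution exists and, if so, find a sparsest one. In the same time one can compute the spark of $\mathcal F$ or certify that it exceeds $s$.
\end{cor}
\begin{pf}
By Theorem \ref{list}$(i)$, it suffices to solve a linear system on each $K\in\mathcal K$ with $|K|\le s$. For the spark take $y=0$ and look for nonzero solutions.
\end{pf}

We now turn to best $s$-term approximation. The last step of the next proof follows the method of Arora, Karger and Karpinski \cite{AKK}, who linearize a quadratic form by exhaustive sampling. That method gives an additive error. The first two steps use Theorem \ref{list} to make the error relative to $\sigma_s(y)$, however small $\sigma_s(y)$ may be.

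\begin{thm}\label{scheme}
Given $\mathcal F$, $y$, $s$ and $0<\delta\le1$, one can compute in time $N^{O(\alpha^2\delta^{-2}\log N)}$ an $s$-sparse vector $c^*$ with
$$\|y-Tc^*\|\le(1+\delta)\,\sigma_s(y).$$
\end{thm}
\begin{pf}
Normalize as in Section 2 and write $\sigma=\sigma_s(y)$. We obtain the factor $1+17\delta$, which suffices after rescaling $\delta$. Corollary \ref{exact} handles the case $\sigma=0$. If $\mu>\delta$, then $s<\alpha/\delta$ and exhaustive search is fast enough. So assume that $\sigma>0$ and $1/N\le\mu\le\delta$.

The algorithm makes several guesses. It tries all possibilities and returns the best $s$-sparse vector found. First it guesses a power of two $\eta$ with $\sigma\le\eta\le2\sigma$. There are polynomially many candidates, because $\sigma^2$ is a rational number of polynomial length. Let $c$ be an optimal $s$-sparse vector, $S=\supp c$ and $r=y-Tc$.

\medskip\noindent\emph{Step 1: an affine space of small dimension passes near $c$.}
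By (\ref{unweighted}), we can guess $K\in\mathcal K$ such that $x=c_{K^c}$ satisfies $\|x\|_2\le144\eta$. Then $\|x\|_1\le m:=144\lceil\sqrt s\,\rceil\eta$. Let $Y$ and $P'$ be given by Lemma \ref{split} for $K$. Define $Q:\R^n\to Y$ by $TQ=P'$, so that $\|Qh\|_2\le\sqrt2\|P'h\|$ for all $h$. The subspace
$$Z=\{v\in\R^K:P'Tv=0\}$$
is a complement of $Y$ in $\R^K$. Hence $\dim Z\le36\alpha^2$. It contains $c_K-QTc_K$.

Apply Lemma \ref{sample} with $k=\alpha^2$ and the vectors $P'f_i$, $i\notin K$, whose norms are at most $\mu\sqrt{6s}$. We can thus guess a sample $\hat x$ with $\|P'T(x-\hat x)\|=O(\eta)$. The affine space $\mathcal A=Q(y-T\hat x)+Z$ is now known to the algorithm. It contains the point
$$z=Q(y-T\hat x)+c_K-QTc_K,$$
and $c_K-z=Q(T(\hat x-x)-r)$. Hence $\|c-z\|_2=O(\eta)$. As $c-z$ is $4s$-sparse,
\begin{equation}\label{near}
\|c-z\|_1=O(\sqrt s\,\eta).
\end{equation}

\medskip\noindent\emph{Step 2: one point of $\mathcal A$ is enough.}
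Consider the $N+n\le2N$ affine functions of $a\in\mathcal A$ given by the coordinates of $a$ and of $y-Ta$. Call such a function \emph{relevant} if it is a coordinate $a_j$ with $j\notin S$ or a coordinate of $y-Ta$. By (\ref{near}), all relevant functions are $O(\sqrt s\,\eta)$ at $z$.

Choose relevant functions whose linear parts form a basis of the span of all the relevant linear parts, with determinant as large as possible in absolute value. There are at most $\dim Z\le\min\{36\alpha^2,N\}$ of them. By Cramer's rule, every relevant linear part has coefficients in $[-1,1]$ in this basis.

Put $\vartheta=\delta\eta/(3N^2)$. Guess the chosen functions and their values at $z$, rounded to multiples of $\vartheta$. There are $N^{O(\alpha^2)}$ possibilities. Compute a point $a\in\mathcal A$ at which these functions take the rounded values. Every relevant function then changes by at most $N\vartheta$ between $z$ and $a$, so
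$$\|T(a-z)\|\le N^2\vartheta,\qquad\|(a-z)_{S^c}\|_1\le N^2\vartheta.$$
Let $c'$ be obtained from $c+(a-z)_S$ by moving each coordinate $j\in S$ to a nearest point of $a_j+\vartheta\mathbb Z$. Then $c'$ is supported in $S$. The last two estimates and (\ref{near}) give
\begin{equation}\label{cprime}
\|y-Tc'\|\le\sigma+\delta\eta,\qquad\|c'-a\|_1\le\Lambda:=C_1\lceil\sqrt s\,\rceil\eta,
\end{equation}
where $C_1$ is an absolute integer constant.

\medskip\noindent\emph{Step 3: a linear program.}
Apply the first estimate of Lemma \ref{sample} to $c'-a$, with $m=\Lambda$ and
$$k=\big\lceil9\mu^2\Lambda^4L/(\delta^2\eta^4)\big\rceil=O(\alpha^2\delta^{-2}L).$$
In this way we guess a vector $h$ with $\|M(c'-a)-h\|_\infty\le\delta\eta^2/\Lambda$.

The variables of the program are the laws of random variables $X_j$, where $X_j$ takes values in the set
$$\{0\}\cup\{t\in a_j+\vartheta\mathbb Z:|t-a_j|\le\Lambda\},$$
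which has $N^{O(1)}$ elements. With $d=\E X-a$, the constraints are
$$\sum_j\mathbb P(X_j\ne0)\le s,\qquad\sum_j\E|X_j-a_j|\le\Lambda,\qquad\|Md-h\|_\infty\le\frac{\delta\eta^2}{\Lambda},$$
and we minimize
$$\widetilde\Psi=\|y-Ta\|^2-2\langle y-Ta,Td\rangle+\langle h,d\rangle+\sum_j\E(X_j-a_j)^2.$$
This is a linear program of polynomial size.

If $\langle h,d\rangle$ is replaced by $\langle Md,d\rangle$, then $\widetilde\Psi$ becomes
$$\Psi=\|y-T\,\E X\|^2+\sum_j\Var X_j.$$
On the feasible set $\|d\|_1\le\Lambda$, so $|\Psi-\widetilde\Psi|\le\delta\eta^2$ there. The constant vector $X=c'$ is feasible. By (\ref{cprime}), an optimal solution therefore has
$$\Psi\le(\sigma+\delta\eta)^2+2\delta\eta^2\le(1+16\delta)\sigma^2.$$
Lemma \ref{round} now gives an $s$-sparse $c^*$ with
$$\|y-Tc^*\|^2\le(1+\delta)(1+16\delta)\sigma^2\le(1+17\delta)^2\sigma^2.$$
The total number of guesses, apart from $\eta$, is $N^{O(\alpha^2\delta^{-2}\log N)}$.
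\end{pf}

Thus, whenever sparse vectors can be recovered stably at all, a nearly optimal error is reached within the same time bound.

\begin{cor}\label{stable}
Suppose that
$$\kappa=\min_{0<\|v\|_0\le2s}\frac{\|Tv\|}{\|v\|_{2,w}}>0.$$
If $c$ is $s$-sparse and $\|y-Tc\|\le\varepsilon$, one can compute from $y$, in time $N^{O(\alpha^2\log N)}$, a vector $c^*$ with $\|c^*-c\|_{2,w}\le3\varepsilon/\kappa$. No method can guarantee an error smaller than $\varepsilon/\kappa$.
\end{cor}
\begin{pf}
Theorem \ref{scheme} with $\delta=1$ gives $\|T(c^*-c)\|\le3\varepsilon$, and $c^*-c$ is $2s$-sparse. For the last assertion, scale a minimizer $v$ so that $\|Tv\|=2\varepsilon$, and write $v=c-c'$ with $c$ and $c'$ both $s$-sparse. Both are consistent with $y=T(c+c')/2$, and their distance is $2\varepsilon/\kappa$.
\end{pf}

Finally, we show that the exponent in Theorem \ref{list} is of the right order. Part $(i)$ below counts the Walsh analogues of the Dirac combs of \cite{DS}. The other parts use the frames of DeVore \cite{DeVore}.

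\begin{thm}\label{lower}
Each of the following holds for infinitely many $N$, with a suitable frame of $N$ unit vectors, sparsity $s$ and signal $y$.
\begin{enumerate}[$(i)$]
\item $\alpha=2$, and the $s$-sparse solutions of $Tc=y$ have at least $N^{(\log_2N)/9}$ supports.
\item $\alpha=8N^{1/3}$, and these solutions have at least $N^{\alpha^2/192}$ supports.
\item For given $D\ge1$ and $0<\theta\le1/3$, we have $\alpha=N^{\theta-o(1)}$, and the following holds. If $\mathcal K$ is a family of sets of size at most $Ds$ such that every $s$-sparse $c$ satisfies $\|c_{K^c}\|_2\le D\|y-Tc\|$ for some $K\in\mathcal K$, then
$$|\mathcal K|\ge N^{c_0\alpha^2\log N},$$
where $c_0>0$ depends only on $D$ and $\theta$.
\end{enumerate}
\end{thm}
\begin{pf}
$(i)$ In the space of real functions on $\mathbb F_2^{2m}$, take the canonical basis together with the normalized characters. Then $N=2^{2m+1}$ and $\mu=2^{-m}$. The indicator of an $m$-dimensional subspace is a sum of $2^m$ canonical vectors. It is also the sum of the $2^m$ normalized characters that are trivial on the subspace. So each such subspace gives a different support for $y=0$ and $s=2^{m+1}$. There are at least $2^{m^2}\ge N^{(\log_2N)/9}$ such subspaces.

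\smallskip
For the other parts let $p$ be a large prime. Take the normalized indicators in $\R^{\mathbb F_p\times\mathbb F_p}$ of the graphs of the $p^3$ polynomials of degree at most $2$ over $\mathbb F_p$. They form a frame for their span, which has dimension at most $p^2$, and $\mu=2/p$.

\smallskip
$(ii)$ Let $s=4p^2$, so that $\alpha=8p$. There are at least $(p/4)^s$ sets of $s$ frame vectors, and their sums take at most $(s+1)^{p^2}$ values. For large $p$, some value $y$ is therefore taken at least $p^{p^2}=N^{\alpha^2/192}$ times.

\smallskip
$(iii)$ Let $s=\lceil4p^2\ln(7D)/\ln p\rceil$, which is at most $p^2$ for large $p$. Choose $c$ uniformly among the vectors in $\{0,\pm1\}^{p^3}$ with $s$ nonzero entries. Since $\E\|Tc\|^2=s$, we have $\|Tc\|\le\sqrt{2s}$ with probability at least $1/2$. The ball of radius $\sqrt{2s}$ in the span is covered by at most $(7D)^{p^2}\le p^{s/4}$ balls of radius $\sqrt s/(2D)$. Hence some center $y$ satisfies
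$$\mathbb P\big(\|y-Tc\|\le\sqrt s/(2D)\big)\ge\tfrac12p^{-s/4}.$$
On this event, some $K\in\mathcal K$ has $\|c_{K^c}\|_2^2\le s/4$, and so it contains at least $3s/4$ elements of $\supp c$. For a fixed $K$ and large $p$, the latter has probability at most
$$2^s(Ds/p^3)^{3s/4}\le p^{-s/2}.$$
Thus $|\mathcal K|\ge\frac12p^{s/4}$.

The argument is unaffected if we add orthonormal vectors, orthogonal to the span, until the frame has $N=\lceil p^{1/\theta}\rceil$ elements. Then $\alpha=2s/p=N^{\theta-o(1)}$ and
$$\alpha^2\ln^2N=O\big(\theta^{-2}\ln(7D)\,s\ln p\big),$$
which proves the claim.
\end{pf}

The estimate (\ref{classical}) of \cite{GEG}, like that of \cite{Cai}, has a constant which tends to infinity as $\mu$ approaches $1/(2s-1)$. Theorem \ref{list} has the same two error terms, with an absolute constant, for all $\mu$ and $s$. It returns a list of supports, since a single vector cannot be correct when representations are not unique. For exact representations it gives an algorithm of the kind requested in \cite{AGNR}, with no condition on overlaps. The time is quasi-polynomial, and Theorem \ref{lower}$(i)$ shows that this is unavoidable for a complete list.

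For best $s$-term approximation, the factor $1+\delta$ was obtained in \cite{GMS} when $\mu=O(\delta/s^2)$. Greedy algorithms give the factor $\sqrt{1+6s}$ when $\mu s\le1/3$ \cite{Tropp}, and the factor $3$ with $2s$ terms when $\mu s\le1/20$ \cite{Livshitz}. These algorithms run in polynomial time. Theorem \ref{scheme} gives the factor $1+\delta$ with $s$ terms in quasi-polynomial time when $\mu s\le(\log N)^{O(1)}$, and in time $\exp(N^{o(1)})$ when $\mu s=N^{o(1)}$. This complements the hardness result of \cite{Civril} at $\mu s=s^\theta$.

If $\mu=O(n^{-1/2})$, which is the order of the Welch bound \cite{Welch} for $N\ge2n$, the running time in Corollaries \ref{exact} and \ref{stable} is $\exp(O((1+s^2/n)\log^2N))$. The same dependence on $s^2/n$ was found in \cite{DKWB} for certifying the restricted isometry property of random matrices. Here it holds for recovery, for every such frame and every signal.

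The lower bounds of Theorem \ref{lower} concern the size of the list, not the time needed to find a single solution. They leave open whether the factor $\log N$ is needed for exact solutions when $\alpha$ is large, and whether the exponent $\alpha^2\log N$ is attained when $\alpha$ grows more slowly than every power of $N$.

\end{document}
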